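# Technical Note—A Short Proof of the Iterated-Logarithm Regret Bound for Pricing with Limited Price Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung, Simchi-Levi and Wang showed that a seller who has finitely many demand hypotheses, and who may change her price $m$ times in $T$ periods, has optimal regret of order $\log^{(m)}T$, the $m$-fold iterated logarithm. We give a short, self-contained proof. The main simplification is in the lower bound, where a single change of measure replaces the original induction over pricing policies. We run the policy in an auxiliary market that redraws the demand model whenever the price changes, which reduces the theorem to an elementary inequality about one price sequence. The resulting lower bound has a constant at least as good as the original one, and it holds for every $m$ and $T$, with no threshold on the horizon.

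*Key words:* dynamic pricing, demand learning, limited price changes, regret, change of measure

## 1. Introduction

A website that launches a new discount deal knows little about the demand for it. Trying several prices would reveal more, but customers dislike prices that keep moving. Motivated by this situation at Groupon, Cheung et al. (2017) studied a seller who knows that demand follows one of $K$ models and who may change her price at most $m$ times in $T$ periods. Their main result is that her optimal *regret*, the revenue she loses by not knowing the model, has order $\log^{(m)}T$.

The harder half of this result is the lower bound. The seller watches sales while a price is in force, so the time for which she keeps that price depends on the true model. The original proof handles this by induction on $m$. It splits the regret according to whether the first change comes before a cutoff, conditions on each early history, and applies the induction hypothesis to the continuation policy. It then recombines the two cases, for $T$ above a recursively defined threshold.

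We replace these steps with one observation. Suppose that the market draws a new demand model each time the price changes, favoring the models under which the new price is poor. While that price is in force, the market behaves exactly like the model it has drawn. Comparing the market with that model therefore costs a likelihood factor only for the periods *before* the last price change. This gives, for any policy,

$$\text{sum of the $K$ regrets}\ \ge\ Q\,\tilde{\mathbb E}\Big[\sum_{t=1}^T\kappa^{S_t}\Big].$$

Here $Q>0$ and $\kappa\in(0,1)$ depend only on the instance, $\tilde{\mathbb E}$ is expectation in the auxiliary market, and $S_t$ is the number of periods that had elapsed when the current price was set. On every path with at most $m$ changes, the sum on the right is at least a constant times $\log^{(m)}T$.

The argument needs no cutoff, no continuation policies and no threshold on $T$. It therefore also applies when $m$ grows with $T$. For the upper bound we keep the policy and the approach of Cheung et al. and give a condensed proof with the same constants.

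Section 2 discusses earlier work and Section 3 sets up the model. Section 4 proves both bounds, and Section 5 concludes.

## 2. Related Literature

Pricing with finitely many demand hypotheses goes back to Rothschild (1974); den Boer (2015) surveys the wider area. When the price may change in every period, bounded regret is achievable under suitable identifiability conditions (Harrison et al. 2012, Tehrani et al. 2012). Broder (2011) studies limited price changes for parametric demand.

The closest work is Cheung et al. (2017). The model, the assumptions, the policy mPC and both regret rates are theirs, and our Theorems 1 and 2 correspond to Theorems 1 and 2 of their manuscript version. We also follow them in summing regret over the models and in bounding the likelihood ratio by a constant factor per period. We do not invoke any of their results, and we know of no other proof of their lower bound.

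Change of measure has been the standard tool for bandit lower bounds since Lai and Robbins (1985). For batched bandits with a grid $t_0<t_1<\cdots$ fixed in advance, Perchet et al. (2016) and Gao et al. (2019, Lemma 1) bound regret below by sums of the form $\sum_j(t_j-t_{j-1})e^{-at_{j-1}}$. Our sum has the same form. To treat data-dependent times, Gao et al. (2019) and Simchi-Levi and Xu (2019) use separate arguments, based on families of events that describe the learner's behavior. An adversary that keeps its move until the player switches appears in online convex optimization (Chen et al. 2019).

Our contribution is to use a switching market purely as a reference measure for a problem whose true model never changes. This lets the fixed-grid form of the bound survive when the change times depend arbitrarily on past sales.

## 3. Problem Formulation

In each period $t=1,\dots,T$ the seller posts a price $P_t\in\mathcal P\subseteq[0,\infty)$ and observes a demand $X_t$. Given the past and $P_t=p$, the demand is distributed as a random variable $D(p)$. The law of $D(p)$ follows one of $K\ge2$ models, and the seller does not know which.

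We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under model $i$. The mean demands $d_i(p)=\mathbb E_i[D(p)]\ge0$ form a known set $\Phi=\{d_1,\dots,d_K\}$. Let $p_i^*$ maximize $p\,d_i(p)$, let $r_i^*$ be the maximum value, and put $r^*=\max_i r_i^*$. The one-period loss of price $p$ under model $i$ is

$$\Delta_i(p)=r_i^*-p\,d_i(p)\in[0,r^*].$$

Demand is *light-tailed*: there are $\sigma,b>0$ such that, for all $i$ and $p$,

$$\mathbb E_i\big[e^{\lambda(D(p)-d_i(p))}\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for }|\lambda|<1/b.\tag{1}$$

By Fatou's lemma, (1) also holds at $|\lambda|=1/b$.

### 3.1. Pricing Policies

A policy $\pi$ chooses $P_t$ from the earlier prices and demands, and possibly from an independent random seed. It is an *$m$-change policy* if, almost surely under every model, $P_t\ne P_{t-1}$ for at most $m$ values of $t\ge2$. Its regret under model $i$ and its worst-case regret are

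$$\mathrm{Regret}_i^\pi(T)=\mathbb E_i\Big[\sum_{t=1}^T\Delta_i(P_t)\Big],\qquad \mathrm{Regret}_\Phi^\pi(T)=\max_i\mathrm{Regret}_i^\pi(T).$$

### 3.2. Notations

The symbols $\vee$ and $\wedge$ denote maximum and minimum. We put $\log x=\ln(x\vee1)$, which is nondecreasing. Its $m$-fold iterate is $\log^{(m)}$, with $\log^{(0)}x=x$, and $\log^*x$ is the least $m\ge0$ with $\log^{(m)}x\le1$. We write $x_{1:s}$ for $(x_1,\dots,x_s)$.

A *run* of a price sequence is a maximal block of consecutive periods with the same price. We let $S_t$ be the number of periods before the run that contains $t$. Thus that run starts in period $S_t+1$, and $S_t$ is determined by $P_{1:t}$.

## 4. Main Results: Upper and Lower Bounds on Regret

We first bound the regret of the policy mPC, and then show that no $m$-change policy achieves a smaller order. The two proofs are independent of each other.

### 4.1. Upper Bound

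Let $\delta(p)=\min_{i\ne j}|d_i(p)-d_j(p)|$. A price $p$ is *discriminative* if $\delta(p)>0$.

**Assumption 1.** *The optimal prices $p_1^*,\dots,p_K^*$ can be chosen to be discriminative.*

We fix such a choice.

**Definition 1.** For a discriminative price $p$, let

$$M_\Phi(p)=\frac{16\sigma^2}{\delta(p)^2}\vee\frac{8b}{\delta(p)},\qquad C_\Phi(p)=M_\Phi(p)\max_i\Delta_i(p).$$

Also let $M_\Phi^*=\max_iM_\Phi(p_i^*)$.

**Algorithm 1** (policy mPC of Cheung et al. 2017). The input is a discriminative price $P_0^*$. Put $L_\ell=\log^{(m-\ell)}T$, and carry out the following phases, stopping at the end of period $T$.

1. *Learning phases $\ell=0,\dots,m-1$.* If $L_\ell=0$, skip the phase and put $P_{\ell+1}^*=P_\ell^*$. Otherwise, post $P_\ell^*$ for $\lceil M_\Phi(P_\ell^*)L_\ell\rceil$ periods. Select an index $j$ for which $d_j(P_\ell^*)$ is nearest to the average demand of this phase, and put $P_{\ell+1}^*=p_j^*$.
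2. *Earning phase $m$.* Post $P_m^*$ in all remaining periods.

**Theorem 1.** *Under Assumption 1, for all $m\ge1$ and $T\ge1$,*

$$\mathrm{Regret}_\Phi^{\mathsf{mPC}}(T)\le C_\Phi(P_0^*)\big(\log^{(m)}T\vee1\big)+4(M_\Phi^*+1)r^*.$$

*Proof Idea of Theorem 1.* The first phase gives the main term. A later phase $\ell$ has length $O(L_\ell)$, and its price is wrong with probability at most $2/L_\ell^2$.

*Proof of Theorem 1.* Let $i$ be the true model. The case $T=1$ is trivial, so let $T\ge2$, and let $k\le m-1$ be the first index with $L_k>0$. Then $L_k\le L_0\vee1$, and $L_\ell=e^{L_{\ell-1}}$ for $\ell>k$. Phase $k$ uses the price $P_0^*$, so its regret is at most $C_\Phi(P_0^*)(L_0\vee1)+r^*$.

A phase $\ell>k$ lasts at most $(M_\Phi^*+1)L_\ell$ periods, because $L_\ell\ge1$ and $L_m=T$. It incurs regret only if phase $\ell-1$ is completed and selects an index other than $i$. Condition on the history before phase $\ell-1$. This fixes its price $p$ and its length $n\ge ML_{\ell-1}$, where we write $M=M_\Phi(p)$ and $\delta=\delta(p)$.

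A wrong selection requires the average of $n$ independent demands to differ from $d_i(p)$ by at least $\delta/2$. Apply Markov's inequality and (1) to each tail, with $\lambda=\frac{8}{M\delta}=\frac{\delta}{2\sigma^2}\wedge\frac1b$. The probability of a wrong selection is at most

$$2e^{n(\lambda^2\sigma^2-\lambda\delta)/2}\le2e^{-n\lambda\delta/4}=2e^{-2n/M}\le 2/L_\ell^{2}.$$

So phase $\ell$ has regret at most $2(M_\Phi^*+1)r^*/L_\ell$. The first two values $L_\ell$ with $\ell>k$ are at least $1$ and $e$, and $e^x\ge4x$ for $x\ge e$. Hence $\sum_{\ell>k}1/L_\ell\le1+\frac4{3e}<\frac32$, and the phases after $k$ contribute at most $3(M_\Phi^*+1)r^*$. Adding phase $k$ proves the theorem. □

### 4.2. Lower Bound

Consider an instance $(\Gamma)$ with the following properties.

1. There is $Q>0$ such that $\sum_i\Delta_i(p)\ge Q$ for every $p\in\mathcal P$.
2. Demand takes values in $\mathbb N$. We write $f_i(x\mid p)=\mathbb P_i(D(p)=x)$.
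3. There is $\kappa\in(0,1)$ such that $f_i(x\mid p)\ge\kappa f_j(x\mid p)$ for all $i,j,x,p$.

These are exactly the hypotheses of Cheung et al.; the third combines their conditions of common support and bounded likelihood ratio. Put

$$c=\frac1{2\log(1/\kappa)}\wedge1.$$

The limit on price changes enters only through the following deterministic inequality, proved in a few lines in Appendix A.1.

**Lemma 1.** *Every price sequence of length $T$ with at most $m$ changes satisfies $\sum_{t=1}^T\kappa^{S_t}\ge c\log^{(m)}T$.*

**Theorem 2 (Lower Bound).** *On an instance $(\Gamma)$, for all $m\ge0$ and $T\ge1$, every $m$-change policy $\pi$ satisfies*

$$\mathrm{Regret}_\Phi^\pi(T)\ \ge\ \frac1K\sum_{i=1}^K\mathrm{Regret}_i^\pi(T)\ \ge\ \frac{cQ}{K}\log^{(m)}T.$$

*Proof Idea of Theorem 2.* We draw a new model for each run, with probability proportional to its loss at that run's price. If model $i$ is drawn for the run containing $t$, then only the first $S_t$ demands can have come from another model. Passing to $\mathbb P_i$ therefore costs a factor $\kappa^{S_t}$, however long the run has lasted.

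*Proof of Theorem 2.* The first inequality is immediate. For the second, we may condition on the seed and assume that $\pi$ is deterministic.

Run $\pi$ in the following auxiliary market. Whenever a run starts, at a price $p$ say, the market draws a fresh index, equal to $i$ with probability

$$w_i(p)=\frac{\Delta_i(p)}{\sum_j\Delta_j(p)}\le\frac{\Delta_i(p)}Q.$$

Demand follows the drawn model until the run ends. Let $I_t$ be the index in force in period $t$, and let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to this market. By property 3, every demand sequence of positive probability in this market has positive probability under each model. So here too $\pi$ changes price at most $m$ times.

Fix a period $t$, an index $i$ and a possible demand sequence $x=x_{1:t-1}$. The sequence $x$ determines the prices $p_1,\dots,p_t$ and the value $s$ of $S_t$. The event $\{X_{1:t-1}=x,\ I_t=i\}$ occurs exactly when the first $s$ demands are $x_{1:s}$, the draw in period $s+1$ is $i$, and model $i$ then produces the rest of $x$. Therefore

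$$
\begin{aligned}
\tilde{\mathbb P}(X_{1:t-1}=x,\ I_t=i)
&=\tilde{\mathbb P}(X_{1:s}=x_{1:s})\;w_i(p_t)\prod_{u=s+1}^{t-1}f_i(x_u\mid p_u)\\
&\le\kappa^{-s}\,\frac{\Delta_i(p_t)}Q\,\mathbb P_i(X_{1:t-1}=x).
\end{aligned}\tag{2}
$$

The inequality holds because, for each $u\le s$, the $\tilde{\mathbb P}$-probability of $x_u$ given $x_{1:u-1}$ is a weighted average of the numbers $f_j(x_u\mid p_u)$. By property 3 it is at most $\kappa^{-1}f_i(x_u\mid p_u)$.

Multiply (2) by $Q\kappa^s$ and sum over $x$, $i$ and $t$. With Lemma 1, this gives

$$\sum_{i=1}^K\mathrm{Regret}_i^\pi(T)\ \ge\ Q\,\tilde{\mathbb E}\Big[\sum_{t=1}^T\kappa^{S_t}\Big]\ \ge\ cQ\log^{(m)}T.\qquad\square$$

**Remark 1.** Cheung et al. state the lower bound for $T$ above a threshold $\theta_m$, with $(8\log(1/\kappa))^{-1}\wedge1$ in place of $c$. That constant is at most $c$, so Theorem 2 implies their statement.

### 4.3. The Number of Price Changes Needed for Bounded Regret

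Cheung et al. also identify $\log^*T$ as the growth rate of the number of changes needed for bounded regret. Deducing necessity from their lower bound requires control of $\theta_m$, since $m$ now varies with $T$. Theorem 2 has no threshold, and it determines this number up to an additive constant.

**Proposition 1.** *Consider an instance $(\Gamma)$ that satisfies Assumption 1. With $m=(\log^*T)\vee1$, policy mPC has regret at most $C_\Phi(P_0^*)+4(M_\Phi^*+1)r^*$. Conversely, if an $m$-change policy satisfies $\mathrm{Regret}_\Phi^\pi(T)\le B$, then*

$$m\ge\log^*T-\log^*\!\Big(\frac{KB}{cQ}\Big).$$

The proof is in Appendix A.2.

## 5. Conclusion

The $\log^{(m)}T$ lower bound follows from two facts. First, in a market that redraws its model at each price change, every period spent at a price set after $s$ observations can be charged $Q\kappa^s$, and the expected total charge is at most the sum of the $K$ regrets. Second, if the total charge is small, each change time is at most exponential in the previous one. The $m+1$ runs can then cover $T$ periods only if the charge is at least of order $\log^{(m)}T$. Policy mPC attains this order because its phase lengths grow in the same way.

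## Appendix A: Additional Proofs for Section 4

### A.1. Proof of Lemma 1

Let $W=\sum_t\kappa^{S_t}$. Put $\tau_0=0$, and let $\tau_1\le\dots\le\tau_{m+1}=T$ be the last periods of the successive runs, repeating $T$ if there are fewer than $m+1$ runs. For $0\le\ell\le m$, every $t\le\tau_{\ell+1}$ has $S_t\le\tau_\ell$. Hence

$$W\ge\tau_{\ell+1}\,\kappa^{\tau_\ell}.\tag{3}$$

Put $y_\ell=(\tau_\ell\vee W)/c$. Then $y_1=W/c$ by (3), and $y_{m+1}\ge T$ because $c\le1$. Using in turn (3), the bound $\log(1/\kappa)\le1/(2c)$, and the inequality $y\le e^{y/2}$, we get

$$y_{\ell+1}\le\frac Wc\,\kappa^{-\tau_\ell}\le y_\ell\,e^{y_\ell/2}\le e^{y_\ell}.$$

Taking logarithms $m$ times gives $\log^{(m)}T\le\log^{(m)}y_{m+1}\le y_1=W/c$. □

### A.2. Proof of Proposition 1

The first claim is Theorem 1 with $\log^{(m)}T\le1$. For the second, put $y=KB/(cQ)$ and $j=\log^*y$. Theorem 2 gives $\log^{(m)}T\le y$. Thus $\log^{(m+j)}T\le\log^{(j)}y\le1$, and so $\log^*T\le m+j$. □
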